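\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Volume Proof of the Convergence Rate of Batch Cutting\\
in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Alshahrani's theorem that the
batch-cutting norm-minimization algorithm for convex vector optimization with
$q$ objectives has Hausdorff error $O(k^{2/(1-q)})$ after $k$ outer
iterations. Thicken every outer approximation by a fixed Euclidean ball. While
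the error is at least $h$, each iteration removes from the thickened polytope a
spherical cap whose volume has order $h^{(q+1)/2}$. These caps are disjoint and
lie in a shell of volume $O(h)$, and the rate follows by division. The proof
needs no separation lemma for support points, no packing estimate on a convex
surface, and no prior knowledge of convergence. It gives an explicit constant
and extends from $\ell_p$ norms to all norms.
\end{abstract}

\section{Introduction}\label{sec:intro}

The norm-minimization algorithm of Ararat et al.~\cite{Ararat2022,Ararat2024}
solves a convex vector optimization problem (CVOP) with $q$ objectives by
enclosing a compact convex slice $A \subset \R^q$ of the upper image in
polytopes $P_0 \supseteq P_1 \supseteq \cdots$. For every vertex $v$ of the
current polytope it computes
\begin{equation}\label{eq:subproblem}
y^v \in \arg\min_{y \in A} \|y - v\|, \qquad z^v := y^v - v,
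\end{equation}
and it then cuts off a farthest vertex with a halfspace supporting $A$. The
batch-cutting variant of Alshahrani~\cite{Batch} cuts off up to $K$ of the
farthest vertices at once.

For one cut per iteration, the Hausdorff error is $O(k^{1/(1-q)})$ in any norm
and $O(k^{2/(1-q)})$ in the Euclidean norm~\cite{Ararat2024}. The faster rate
was carried over to $\ell_p$ norms, $1<p<\infty$, in~\cite{Lp}, and to fixed
and adaptive inner-product norms in~\cite{Adaptive}. The main result
of~\cite{Batch}, Theorem~7 there, is the same rate for batch cutting with
$\ell_p$ norms.

All of these proofs of the faster rate rest on the scheme
of~\cite[Section~7]{Ararat2024}. Each support point is displaced along its
normal to form a \emph{deviation vector}. A case analysis on the angle between
two normals shows that the deviation vectors are well separated, and a packing
estimate on a convex hypersurface bounds their number. In~\cite{Lp,Batch} one
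must also know beforehand that the error tends to zero, in order to discard one
of the two cases.

In this paper we replace that scheme by one comparison of $q$-dimensional
volumes (Theorem~\ref{thm:rate}). A cut of depth $h$ may remove very little
volume from $P_k$, because the vertex may be sharp. But if $B$ is a fixed
Euclidean ball, the same cut removes from $P_k + B$ a whole cap of height $h$
of a translate of $B$, whatever the shape of $P_k$. Caps from different
iterations are disjoint simply because nothing is removed twice, so we never
compare two normals or two support points.

The ingredients have classical sources. Kamenev~\cite{Kamenev1992} analyzed
adaptive polyhedral approximation through the change in volume of the polytopes
themselves, which gives the exponent $1/(1-q)$ for general convex bodies. The
packing approach to nonsmooth bodies is also his~\cite{Kamenev1999};
see~\cite[Chapter~8]{Lotov2004} for this theory. Working on an enlarged body to
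make up for a lack of smoothness goes back to Dudley~\cite{Dudley1974} and to
Bronshtein and Ivanov~\cite{BI1975}. Counting caps by the volume of a boundary
layer is familiar from B\'ar\'any and Larman~\cite{BL1988} and
Sch\"utt~\cite{Schuett}. In vector optimization, the finiteness proof
of~\cite{Ararat2022} counts disjoint small balls around the removed vertices,
and~\cite{Lp} treats $\ell_p$ norms by a Euclidean argument combined with norm
equivalence, as we do. What we add is the observation that the volume count
gives the sharp exponent once it is applied to $P_k + B$.

Section~\ref{sec:prelim} fixes the setting and derives the one property of a
cut that we need. Section~\ref{sec:batch} states the algorithm and proves the
rate. Section~\ref{sec:conclusion} closes with two open questions.

\section{Preliminaries}\label{sec:prelim}

Let $q \geq 2$. The problem is to minimize a map $\Gamma : X \to \R^q$ with
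respect to the order induced by a cone $C \subset \R^q$, and its upper image is
$\Gamma(X) + C$. We keep the hypotheses of~\cite{Batch}.

\begin{assumption}[Standing hypotheses]\label{ass:standing}
The cone $C$ is polyhedral, closed, solid, pointed and nontrivial. The feasible
set $X \subset \R^n$ is compact and convex with nonempty interior. The map
$\Gamma$ is $C$-convex and continuous.
\end{assumption}

In this setting the algorithm starts from a nonempty compact convex slice $A$
of the upper image and a polytope
$P_0 \supseteq A$~\cite[Section~4]{Ararat2024}. Nothing else about the CVOP
will be used.

Let $\|\cdot\| = \|\cdot\|_p$ with $1<p<\infty$, and fix $0 < a \leq b$ such
that
\begin{equation}\label{eq:equiv}
a\|z\|_2 \leq \|z\| \leq b\|z\|_2 \quad \text{for all } z \in \R^q,
\qquad \theta := a/b \in (0,1].
\end{equation}
One may take for $a$ and $b$ the smaller and the larger of $1$ and
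$q^{1/p-1/2}$. We write $\pi_m$ for the volume of the Euclidean unit ball of
$\R^m$. For a polytope $P \supseteq A$, the Hausdorff distance is
\begin{equation}\label{eq:vertex}
\delta_H(P,A) = \max_{v \in P}\, \min_{y \in A} \|y-v\|
= \max\{\|z^v\| : v \text{ is a vertex of } P\},
\end{equation}
where the second equality holds because the distance to $A$ is a convex
function.

For $v \notin A$, let $w^v$ be the gradient of the norm at $z^v$. The
\emph{cut} at $v$ is the halfspace
\[
H^v := \{y \in \R^q : (u^v)^T (y - y^v) \leq 0\},
\qquad u^v := -w^v/\|w^v\|_2 .
\]
This is the halfspace used in~\cite{Ararat2024} and denoted by $H(w^v,A)$
in~\cite{Batch}. The minus sign appears because $w^v$ is an inner normal of
$A$, and the cut must be oriented so as to remove $v$.

\begin{proposition}[Angle of a cut]\label{prop:angle}
For every $v \notin A$ we have $A \subseteq H^v$ and
\begin{equation}\label{eq:angle}
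(u^v)^T (v - y^v) \geq \theta\, \|v - y^v\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $w = w^v$. By convexity, $\|z\| \geq \|z^v\| + w^T(z - z^v)$ for all $z$.
Taking $z = 0$ gives $w^T z^v \geq a\|z^v\|_2 > 0$. Taking $z = z^v + w$ gives
$\|w\|_2^2 \leq \|w\| \leq b\|w\|_2$. Hence $0 < \|w\|_2 \leq b$ and
$w^T z^v/\|w\|_2 \geq \theta\|z^v\|_2$, which is~\eqref{eq:angle}. The
inclusion $A \subseteq H^v$ says that $w^T(y - y^v) \geq 0$ for all $y \in A$,
and this is the first-order optimality condition for~\eqref{eq:subproblem}.
\end{proof}

\section{Batch-cutting algorithm}\label{sec:batch}

Algorithm~\ref{alg:batch} restates~\cite[Algorithm~2]{Batch}. We omit the
distribution of the subproblems among parallel workers, which has no effect on
the iterates. We also allow $\varepsilon = 0$, so that a run may be infinite.
The case $K=1$ is the single-cut algorithm.

\begin{algorithm}[H]
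\caption{Batch cutting}\label{alg:batch}
\begin{algorithmic}[1]
\State \textbf{Input:} slice $A$, polytope $P_0 \supseteq A$, tolerance
$\varepsilon \geq 0$, batch size $K \geq 1$
\For{$k = 0,1,2,\ldots$}
  \State Solve~\eqref{eq:subproblem} at every vertex $v$ of $P_k$
  \State Let $E_k$ be the set of vertices with $\|z^v\| > \varepsilon$;
  \textbf{if} $E_k = \emptyset$ \textbf{then return} $P_k$
  \State Let $\mathcal{C}_k$ consist of the $\min(K,|E_k|)$ vertices in $E_k$
  with the largest $\|z^v\|$, ties broken arbitrarily
  \State $P_{k+1} \gets P_k \cap \bigcap_{v \in \mathcal{C}_k} H^v$
\EndFor
\end{algorithmic}
\end{algorithm}

By Proposition~\ref{prop:angle}, the iterates satisfy
$P_0 \supseteq P_1 \supseteq \cdots \supseteq A$. We now
prove~\cite[Theorem~7]{Batch} in an explicit form.

\begin{theorem}[Convergence rate of batch cutting]\label{thm:rate}
Let Assumption~\ref{ass:standing} hold, let $\|\cdot\| = \|\cdot\|_p$ with
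$1<p<\infty$, and let $A$ be contained in a Euclidean ball of radius $R>0$. Put
\[
k_0 := \frac{4^q\, q\, \pi_q}{\theta^{(q+1)/2}\, \pi_{q-1}} .
\]
Then every iterate $P_k$ of Algorithm~\ref{alg:batch} with $k \geq k_0$
satisfies
\begin{equation}\label{eq:rate}
\delta_H(P_k,A) < bR\,(k/k_0)^{2/(1-q)} .
\end{equation}
In particular, $\delta_H(P_k,A) \in O(k^{2/(1-q)})$, uniformly in $K$,
$\varepsilon$ and $P_0$.
\end{theorem}

\begin{proof}
Let $0 < s \leq 1$, and suppose that each iteration $i = 0,\ldots,k-1$ cuts at
some vertex $v_i \in \mathcal{C}_i$ with $\|z^{v_i}\|_2 \geq sR$. Steps~1 and~2
show that then
\begin{equation}\label{eq:count}
k < k_0\, s^{(1-q)/2} .
\end{equation}
Write $y_i := y^{v_i}$, $u_i := u^{v_i}$ and $t := \theta s \leq 1$, and let
$B$ be the closed Euclidean ball of radius $R$ centered at the origin.

\medskip
\noindent\emph{Step 1: Disjoint caps.}
Let $\bar v_i$ be the point of the segment $[y_i,v_i] \subseteq P_i$ at
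Euclidean distance $sR$ from $y_i$. By~\eqref{eq:angle},
$u_i^T(\bar v_i - y_i) \geq tR$. Consider the cap
\[
D_i := \bar v_i + \{z \in B : u_i^T z > (1-t)R\} .
\]
It lies in $P_i + B$ because $\bar v_i \in P_i$, and in $A + (1+s)B$ because
$\bar v_i \in A + sB$. The function $y \mapsto u_i^T(y - y_i)$ exceeds $R$ on
$D_i$. It is at most $0$ on $P_{i+1} \subseteq H^{v_i}$, hence at most $R$ on
$P_{i+1} + B$. So $D_i$ misses $P_{i+1} + B$, a set that contains $A + B$ and
every $D_j$ with $j > i$. Thus $D_0,\ldots,D_{k-1}$ are disjoint subsets of the
shell
\[
S := \bigl(A + (1+s)B\bigr) \setminus (A + B) .
\]

\medskip
\noindent\emph{Step 2: Volume comparison.}
The cap $D_i$ has height $tR$ and base radius $R\sqrt{2t - t^2} \geq R\sqrt{t}$.
Its volume is at least that of the cone with the same base and height, so
\[
\vol D_i \geq \frac{\pi_{q-1}}{q}\, R^q\, (\theta s)^{(q+1)/2} .
\]
To estimate $\vol S$, translate $A$ so that $0 \in A$. Convexity then gives
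$A + (1+s)B \subseteq (1+s)(A+B)$. Since $A+B$ lies in a ball of radius $2R$,
and $(1+s)^q - 1 < 2^q s$ by the binomial theorem,
\[
\vol S \leq \bigl((1+s)^q - 1\bigr) \vol(A+B) < 4^q\, \pi_q\, R^q\, s .
\]
The inequality $\sum_{i<k} \vol D_i \leq \vol S$ now gives~\eqref{eq:count}.

\medskip
\noindent\emph{Step 3: The rate.}
Given $k \geq k_0$, take $s := (k/k_0)^{2/(1-q)} \leq 1$, for
which~\eqref{eq:count} is false. Hence at some iteration $i<k$, every
$v \in \mathcal{C}_i$ has $\|z^v\|_2 < sR$. The batch $\mathcal{C}_i$ contains
a farthest vertex $v$ of $P_i$. By $P_k \subseteq P_i$, \eqref{eq:vertex}
and~\eqref{eq:equiv},
\[
\delta_H(P_k,A) \leq \delta_H(P_i,A) = \|z^v\| < bRs . \qedhere
\]
\end{proof}

The count~\eqref{eq:count} uses only that the polytopes are nested and that the
cuts satisfy Proposition~\ref{prop:angle}. Three extensions follow at once.

\begin{remark}[Arbitrary norms]\label{rem:norms}
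For any norm, let $y^v$ be any minimizer in~\eqref{eq:subproblem}, and let
$w^v$ be a subgradient of the norm at $z^v$ with $(w^v)^T(y-y^v) \geq 0$ for
all $y \in A$. The existence of such a subgradient is the optimality condition
for minimizing a finite convex function over a convex
set~\cite[Theorem~27.4]{Rockafellar1970}. The proofs of
Proposition~\ref{prop:angle} and Theorem~\ref{thm:rate} then apply word for
word. So~\eqref{eq:rate} holds for every norm, including $\ell_1$ and
$\ell_\infty$. This answers the question, raised in~\cite[Section~7]{Lp},
whether the exponent $2/(1-q)$ holds for all smooth strictly convex norms.
\end{remark}

\begin{remark}[Adaptive metrics]\label{rem:adaptive}
Suppose that each iteration uses its own norm, and that all these norms
satisfy~\eqref{eq:equiv} with the same $a$ and $b$. For $k \geq k_0$, Step~3
yields an $i<k$ such that the error of $P_i$, measured in the norm of
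iteration~$i$, is below $bRs$. The Euclidean error of $P_k$ is therefore below
$\theta^{-1} R\,(k/k_0)^{2/(1-q)}$. For single cuts and regularized
inner-product norms, this rate is due to
Alshahrani~\cite[Theorem~14]{Adaptive}. The batch case was posed as a question
in~\cite[Remark~8]{Batch}.
\end{remark}

\begin{remark}[Other selection rules]\label{rem:selection}
Let $0 < \varepsilon \leq bR$, and let $\mathcal{C}_k$ be any nonempty subset
of $E_k$, not necessarily containing a farthest vertex.
Applying~\eqref{eq:count} with $s = \varepsilon/(bR)$ shows that the algorithm
still returns a polytope $P_k$ with $\delta_H(P_k,A) \leq \varepsilon$ and
$k < k_0\,(bR/\varepsilon)^{(q-1)/2}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The rate $O(k^{2/(1-q)})$ for batch cutting follows from the optimality
condition of the subproblem, the volume of a cone, and the scaling of volume
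under dilation. The exponent comes from the fact that a Euclidean cap of height
$h$ has width of order $\sqrt{h}$. The ball that supplies the caps is chosen in
the proof, which explains why neither the smoothness of $A$ nor that of the
norm affects the exponent.

The argument leaves two questions untouched.
\begin{enumerate}[label=(\arabic*)]
\item Caps belonging to the same batch may overlap, so we count only one cut
per iteration. It is asked in~\cite[Section~6]{Batch} whether the bound can be
sharpened by counting all the cuts.
\item Our constant blows up as $\theta \to 0$. The case of adaptive metrics
with unbounded condition numbers, left open in~\cite{Adaptive}, is therefore
not covered.
\end{enumerate}

\end{document}
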